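# The Second-Order Minimax Regret of Multi-Armed Bandits Against an Adaptive Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gambler plays $T$ rounds on $k$ levers, sees only the costs of the levers he pulls, and is compared with the best lever in hindsight. Kujala and Elomaa gave a follow-the-perturbed-leader (FPL) algorithm for this game whose expected regret bound against an adaptive adversary has leading term $5\sqrt{kT\ln T}$, and they asked which constants are achievable. The optimal order is now known to be $\sqrt{kT\ln k}$. In this work we determine the minimax expected regret up to an additive error $o(\sqrt{kT})$. As $k\to\infty$, uniformly over $T\ge k(\ln k)^C$ for an absolute constant $C$, it equals

$$\sqrt{kT}\left[\Big(\frac{\ln k}{2}\Big)^{1/2}+\frac a2\Big(\frac{\ln k}{2}\Big)^{-1/6}+O\Big(\frac{\ln\ln k}{\sqrt{\ln k}}\Big)\right],$$

where $-a=-2.338\ldots$ is the first zero of the Airy function. The upper bound is attained by an FPL algorithm with dependent perturbations built from the zeros of a Hermite polynomial. The lower bound holds for all algorithms.

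## 1 Introduction

An FPL algorithm adds random noise to the past performance of each decision and then takes the decision that looks best [1, 2]. Kujala and Elomaa [3] applied this idea to the multi-armed bandit with an adaptive adversary. Their algorithm AB-FPL credits each lever with a multiple of the standard deviation of its estimate. Their main theorem bounds its expected regret by $5\sqrt{kT\ln T}$ plus smaller terms, and they leave the exact constants as a question for future work.

The factor $\ln T$ can be replaced by $\ln k$ using confidence-bound versions of EXP3 and related algorithms [4, 5, 6]. The smallest leading constant that we know of in the literature is $2\sqrt2$, due to Neu [6]. Recently Bacchiocchi, Cesari, and Colomboni [7] proved that the order $\sqrt{kT\ln k}$ cannot be improved. Together these results determine the minimax regret up to a constant factor.

In this paper we determine its first two terms, each with its exact constant. The first is $\sqrt{kT\ln k/2}$, and the second is

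$$2^{-5/6}a\,\frac{\sqrt{kT}}{(\ln k)^{1/6}}\approx1.312\,\frac{\sqrt{kT}}{(\ln k)^{1/6}}.$$

The gambler has two tasks: to follow the best estimate, and to guard against the errors of $k$ estimates. Even against an oblivious adversary, learning costs order $\sqrt{kT}$, which is more than our second term. We therefore have to treat the two tasks together. We do this with one explicit solution of Burgers' equation. The solution defines the algorithm, and its Legendre transform defines the matching adversary.

Section 2 presents the model and the known bounds. Section 3 reviews bandit FPL and introduces the function on which both bounds rest. The algorithm and the theorems are in Section 4. Sections 5 and 6 prove the upper and the lower bound, with one calculus lemma left to Appendix A. Section 7 concludes.

## 2 Multi-Armed Bandit Model

On turn $t\in\{1,\dots,T\}$ the adversary assigns costs $c_{i,t}\in[0,1]$ to the levers $i\in\{1,\dots,k\}$. At the same time the gambler draws a lever $\ell_t$ from a distribution $\boldsymbol p_t$ determined by his earlier observations. He then observes $c_{\ell_t,t}$ only. He knows $k$ and $T$.

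An *adaptive* adversary may use the gambler's strategy, everything that happened before turn $t$, and randomness of its own, but not the current draw. An *oblivious* adversary fixes all costs in advance. The regret and the minimax expected regret are

$$R_T=\sum_{t=1}^Tc_{\ell_t,t}-\min_i\sum_{t=1}^Tc_{i,t},\qquad R^*(k,T)=\inf_{\text{gambler}}\ \sup_{\text{adaptive adversary}}\mathbf E(R_T).$$

The minimum over levers is inside the expectation, as in [3]. Moving it outside gives the weaker notion of pseudo-regret.

With full information, exponential weights have expected regret at most $\sqrt{T\ln k/2}$, and this is asymptotically optimal [8]. With bandit feedback and an oblivious adversary, the optimal order is $\sqrt{kT}$ [4, 5]. Early bandit bounds against adaptive adversaries are due to Auer [9], Auer et al. [4], and Dani and Hayes [10].

Gerchinovitz and Lattimore [11] proved high-probability lower bounds, and Bacchiocchi et al. [7] added the factor $\sqrt{\ln k}$. The adversary of [7] favors many levers, withdraws the advantage from those that are pulled often, and relies on one favored lever being overlooked. Our adversary also hides advantages among many levers. Table 1 compares the bounds.

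**Table 1.** Expected regret against an adaptive adversary, divided by $\sqrt{kT}$. Smaller terms are omitted.

| Source | Upper bound | Lower bound |
|---|---|---|
| Kujala and Elomaa [3] | $5\sqrt{\ln T}$ | |
| Neu [6] | $2\sqrt{2\ln k}$ | |
| Bacchiocchi et al. [7] | $O(\sqrt{\ln k})$ | $\Omega(\sqrt{\ln k})$ |
| This paper | $(\frac12\ln k)^{1/2}+\frac a2(\frac12\ln k)^{-1/6}$ | the same |

From now on we work with the centered *gains* $r_{i,t}=1-2c_{i,t}\in[-1,1]$. Centering is a known way to reduce the variance of the estimates (see, e.g., [12]). We write $r_{i,1:t}=\sum_{s\le t}r_{i,s}$ and let $\chi_{i,t}$ be the indicator of $\ell_t=i$. Then

$$2R_T=\max_ir_{i,1:T}-\sum_{t=1}^Tr_{\ell_t,t}.\tag{1}$$

## 3 Following the Perturbed Leader and Hermite Polynomials

### 3.1 Bandit FPL

A bandit FPL algorithm perturbs estimates of the cumulated gains. AB-FPL uses independent two-sided exponential perturbations and, following Auer [9], a bonus proportional to $(\sum_{s\le t}1/p_{i,s})^{1/2}$. Heavier-tailed Fréchet-type perturbations give the optimal order $\sqrt{kT}$ of pseudo-regret [13, 14].

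The perturbations may also be dependent. Natarajan, Song, and Teo [15] showed that, for given marginals, a suitable coupling makes the choice probabilities computable from one normalizing number. Li, Kuhn, and Taşkesen [16] brought this to bandits, where it yields implicitly normalized forecasters of the kind studied by Audibert and Bubeck [5]. We use such a coupling and keep a square-root bonus as in AB-FPL. The new ingredient is the way the whole perturbation distribution of a lever changes with the variance of its estimate.

### 3.2 The Hermite Potential

Define the Hermite polynomials by $\sum_n\mathrm{He}_n(y)x^n/n!=e^{xy-x^2/2}$. The zeros $\xi_1<\dots<\xi_n$ of $\mathrm{He}_n$ are real and symmetric about the origin. We denote the largest by $h_n$, or by $h$ when $n$ is fixed. It increases with $n$, and

$$h_n=2\sqrt n-a\,n^{-1/6}+O(n^{-1/2}),\tag{2}$$

where $-a$ is the largest zero of the Airy function $\mathrm{Ai}$. This is the expansion in [17, §18.16(v)], which is stated there for $h_n/\sqrt2$.

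For $v\ge0$ and $y>h\sqrt v$ put $d_j=y-\xi_j\sqrt v$, so that $d_j\ge d_n>0$, and define

$$f(y,v)=\sum_{j=1}^n\frac1{d_j},\qquad g(y,v)=-f_y(y,v)=\sum_{j=1}^n\frac1{d_j^2}.$$

Subscripts $y$ and $v$ denote partial derivatives.

**Lemma 1.** *The function $f$ is smooth, also at $v=0$, and*

$$f_v+\tfrac12f_{yy}=fg.\tag{3}$$

*Moreover, $\frac12f_{yy}=\sum_jd_j^{-3}$ and $f_v=\sum_{j\ne l}d_j^{-1}d_l^{-2}$.*

*Proof.* The product $P(y,v)=\prod_jd_j=v^{n/2}\mathrm{He}_n(y/\sqrt v)$ is $n!$ times the coefficient of $x^n$ in $e^{xy-x^2v/2}$. Hence it is a polynomial with $P_v=-P_{yy}/2$. Since $f=P_y/P$, the function $f$ is smooth and $(\ln P)_v=-(f_y+f^2)/2$. Differentiating in $y$ gives (3). The formula for $f_{yy}$ is immediate, and the one for $f_v$ then follows from (3). ∎

Equation 3 is Burgers' equation with time reversed, and the proof is the classical Cole–Hopf substitution [18]. The heat equation and Hermite's equation have been used before to design full-information algorithms [19, 20, 21].

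## 4 Hermite Bandit FPL

Our algorithm, Hermite Bandit FPL (HB-FPL), is given in Table 2. The perturbation of lever $i$ always exceeds $h\sqrt{V_i}$, so it includes a confidence bonus of $h$ standard deviations. The weights $1/3$ and $2/3$ in the variance estimate come from an inequality of Delyon [22]. The small linear bias $\beta V_i$, in the style of EXP3.P [4], takes care of levers with very large variance.

**Table 2.** Hermite Bandit FPL (HB-FPL).

---

- The parameters are an integer $n\ge2$ and $\varepsilon\in(0,1/2]$. Set
$$\gamma=\varepsilon\sqrt{k/T},\qquad\beta=\varepsilon\gamma/k,\qquad\kappa=(1-\varepsilon)^{-6},\qquad\tau_t=\kappa\big((1+\varepsilon)T-t\big).$$
- For each lever maintain $V_{i,t}=s_{i,1:t}$ and $X_{i,t}=\hat r_{i,1:t}+\beta V_{i,t}$, both initially zero, where
$$\hat r_{i,t}=\frac{\chi_{i,t}\,r_{i,t}}{p_{i,t}},\qquad s_{i,t}=\frac{\hat r_{i,t}^2}{3}+\frac{2}{3p_{i,t}}.$$

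On turn $t$, find the unique $z_t>\max_i\big(X_{i,t-1}+h\sqrt{V_{i,t-1}}\big)$ for which the numbers
$$q_{i,t}=\tau_{t-1}\,g(z_t-X_{i,t-1},V_{i,t-1})$$
sum to one.

**Exploration step:** With probability $\gamma$ pull a uniformly random lever.

**Exploitation step:** Otherwise pull the lever that maximizes $X_{i,t-1}+\mu_{i,t}$, where
$$\mathbf P(\mu_{i,t}>y)=\min\{1,\tau_{t-1}\,g(y,V_{i,t-1})\}\quad\text{for }y>h\sqrt{V_{i,t-1}}.$$
The perturbations are coupled as in Section 5.3, which makes lever $i$ the leader with probability $q_{i,t}$. Thus $p_{i,t}=(1-\gamma)q_{i,t}+\gamma/k$.

---

Our main result is the following.

**Theorem 1.** *There is an absolute constant $C$ such that, as $k\to\infty$ and uniformly over $T\ge k(\ln k)^C$,*

$$\frac{R^*(k,T)}{\sqrt{kT}}=\Big(\frac{\ln k}2\Big)^{1/2}+\frac a2\Big(\frac{\ln k}2\Big)^{-1/6}+O\Big(\frac{\ln\ln k}{\sqrt{\ln k}}\Big).$$

*The upper bound is attained by HB-FPL and holds already for $T\ge k(\ln k)^{11}$.*

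It follows from two non-asymptotic bounds. They say that the minimax regret is close to $\sqrt{nkT}$ when the largest zero of $\mathrm{He}_n$ is close to $\sqrt{2\ln k}$.

**Theorem 2.** *Let $n\ge2$, $h=h_n$, and $0<\varepsilon\le1/2$. Suppose that $kh^2e^{-h^2/2}\le\varepsilon^6$ and $T\ge k(h+2)^4\varepsilon^{-8}$. Then against every adaptive adversary HB-FPL satisfies*

$$\mathbf E(R_T)\le\big((1-\varepsilon)^{-4}\sqrt n+3\varepsilon\big)\sqrt{kT}.$$

**Theorem 3.** *There is an absolute constant $C_1$ with the following property. Let $n\ge1$ and $h=h_n$, and let $M\ge\max\{C_1,n,h^2\}$ be an integer. If $k\ge M^{56}e^{h^2/2}$ and $T\ge kM^{C_1}$, then*

$$R^*(k,T)\ge\big(1-C_1/\sqrt M\big)\sqrt{nkT}.$$

*Proof (of Theorem 1).* Let $L=\ln k$ be large. By (2),

$$h_n^2/4=n-an^{1/3}+O(1).\tag{4}$$

In particular, $h_{n+1}^2-h_n^2=O(1)$.

In Theorem 2 take $\varepsilon=1/L$ and the least $n$ with $h_n^2/2\ge L+8\ln L$. Its conditions hold when $T\ge kL^{11}$. In Theorem 3 take $M=\lceil L^2\rceil$ and the largest $n$ with $h_n^2/2\le L-56\ln M$. Its conditions hold when $T\ge kL^{3C_1}$.

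Both choices satisfy $h_n^2/4=L/2+O(\ln L)$, so (4) gives

$$n=L/2+a(L/2)^{1/3}+O(\ln L).$$

Both bounds have the form $\big(\sqrt n+O(L^{-1/2})\big)\sqrt{kT}$. Expanding the square root proves the claim. ∎

## 5 Proof for the Regret Bound

We prove Theorem 2 with the potential

$$\Phi_t=\min_z\Big(z+\tau_t\sum_{i=1}^kf(z-X_{i,t},V_{i,t})\Big),$$

where $z$ ranges over $z>\max_i(X_{i,t}+h\sqrt{V_{i,t}})$. The objective is strictly convex in $z$ and tends to infinity at both ends of this range. Differentiation shows that $z_t$ is the minimizer for $\Phi_{t-1}$. The proof has three steps.

1. Since $f(y,0)=n/y$ and $f>0$,
$$\Phi_0=2\sqrt{nk\tau_0}\le2(1-\varepsilon)^{-4}\sqrt{nkT},\qquad\Phi_T\ge\max_i\big(X_{i,T}+h\sqrt{V_{i,T}}\big).$$
2. In Section 5.1 we show that the potential grows hardly faster than the gambler's gain:
$$\mathbf E(\Phi_T)\le\Phi_0+\mathbf E\Big(\sum_{t=1}^Tr_{\ell_t,t}\Big)+4\varepsilon\sqrt{kT}.\tag{5}$$
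3. In Section 5.2 we show that the bonus covers the estimation errors:
$$\mathbf E\Big(\max_i\big(r_{i,1:T}-X_{i,T}-h\sqrt{V_{i,T}}\big)\Big)\le2\varepsilon\sqrt{kT}.\tag{6}$$

By (1), these steps give $2\mathbf E(R_T)\le\Phi_0+6\varepsilon\sqrt{kT}$, which proves the theorem. In this section $\mathbf E_t$ is the expectation over $\ell_t$, given the past and the costs of turn $t$.

### 5.1 Bound on the Potential

**Lemma 2.** *If $s\ge0$ and $|\delta|+h\sqrt s\le\varepsilon(y-h\sqrt v)$, then $(y+\delta,v+s)$ is in the domain of $f$, and*

$$f(y+\delta,v+s)\le f-\delta g+(1-\varepsilon)^{-3}\big(\tfrac12\delta^2f_{yy}+sf_v\big),$$

*where the right-hand side is evaluated at $(y,v)$.*

*Proof.* Move from $(y,v)$ to $(y+\delta,v)$ and then to $(y+\delta,v+s)$. Along the way each $d_j$ changes by at most $|\delta|+h\sqrt s\le\varepsilon d_j$. By the formulas in Lemma 1, $f_{yy}$ and $f_v$ therefore grow by a factor of at most $(1-\varepsilon)^{-3}$. Apply Taylor's theorem on the first segment and the mean value theorem on the second. ∎

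Fix a turn $t$ and drop it from the subscripts of $p,q,r,\hat r$, and $s$. Let $f_i$ and $g_i$ be the values of $f$ and $g$ at $(y_i,v_i)=(z_t-X_{i,t-1},V_{i,t-1})$. If $z_t$ is kept fixed, the update moves this point by $(\delta_i,s_i)$, where $\delta_i=-\hat r_i-\beta s_i$.

We have $s_i\le p_i^{-2}$, $\mathbf E_t(s_i)\le1/p_i$, and $\beta\le\varepsilon p_i$. Hence $|\delta_i|\le2/p_i$ and $\mathbf E_t(\beta^2s_i^2)\le\varepsilon^2/p_i$. Minkowski's inequality then gives $\mathbf E_t(\delta_i^2)\le(1+\varepsilon)^2/p_i$.

To check the condition of Lemma 2, note that $q_i\ge\tau_{t-1}/(y_i-h\sqrt{v_i})^2$ and $p_i\ge2\sqrt{(1-\gamma)q_i\gamma/k}\ge\sqrt{q_i\gamma/k}$. Since $\tau_{t-1}\ge\varepsilon T$,

$$p_i\,(y_i-h\sqrt{v_i})\ge\sqrt{\gamma\tau_{t-1}/k}\ge\varepsilon(T/k)^{1/4}\ge(h+2)/\varepsilon.$$

So the lemma applies, and $z_t$ is admissible in the definition of $\Phi_t$. Using $f_{yy},f_v\ge0$ and Equation 3, we obtain

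$$\mathbf E_t\big(f(y_i+\delta_i,v_i+s_i)\big)\le f_i+g_i\Big(r_i+\frac\beta{p_i}\Big)+(1-\varepsilon)^{-5}\frac{f_ig_i}{p_i}.$$

Now $\tau_tg_i/p_i\le q_i/p_i\le(1-\varepsilon)^{-1}$. After multiplication by $\tau_t$, the last term is therefore at most $\kappa f_i$, which is exactly what the decrease from $\tau_{t-1}$ to $\tau_t$ releases. Thus

$$
\begin{aligned}
\mathbf E_t(\Phi_t)&\le z_t+(\tau_t+\kappa)\sum_if_i+\frac{\tau_t}{\tau_{t-1}}\sum_iq_ir_i+2k\beta\\
&\le\Phi_{t-1}+\sum_ip_ir_i+2\gamma+\frac1{\varepsilon T}+2k\beta.
\end{aligned}
$$

The second line uses $\|\boldsymbol p-\boldsymbol q\|_1\le2\gamma$ and $1-\tau_t/\tau_{t-1}\le1/(\varepsilon T)$. Each of the last two terms is at most $\gamma$. Summing over $t$ proves (5).

### 5.2 Bounding the Estimated Gain

We use Delyon's inequality [22],

$$e^{x-x^2/6}\le1+x+x^2/3\qquad\text{for all real }x.$$

It holds because $\ln(1+x+x^2/3)-x+x^2/6$ vanishes at zero and has derivative $x^3/(9+9x+3x^2)$. Taking $x=-\lambda\hat r_{i,t}$ gives

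$$\mathbf E_t\big(e^{-\lambda\hat r_{i,t}-\lambda^2\hat r_{i,t}^2/6}\big)\le1-\lambda r_{i,t}+\frac{\lambda^2}{3p_{i,t}}\le e^{-\lambda r_{i,t}+\lambda^2/(3p_{i,t})}.$$

Write $G_i=r_{i,1:T}-\hat r_{i,1:T}$ and $V_i=V_{i,T}$. Iterating over the turns shows that $\mathbf E(e^{\lambda G_i-\lambda^2V_i/2})\le1$ for every fixed $\lambda$.

Let $N=\lceil h^2/(2\varepsilon^3)\rceil$. Since $h\ge1$, we have $N\le h^2/\varepsilon^3$. Put

$$W=\sum_{i=1}^k\ \sum_{\lambda\in\{\beta,2\beta,\dots,N\beta\}}e^{\lambda G_i-\lambda^2V_i/2-h^2/2}.$$

Then $\mathbf E(W)\le kNe^{-h^2/2}\le\varepsilon^3$. As $\ln W\le W$, every $i$ and every $\lambda$ in the sum satisfy

$$G_i\le\frac{h^2}{2\lambda}+\frac{\lambda V_i}2+\frac W\beta.$$

If $h/\sqrt{V_i}\le N\beta$, choose $\lambda\in[h/\sqrt{V_i},\,h/\sqrt{V_i}+\beta)$. The first two terms then sum to at most $h\sqrt{V_i}+\beta V_i$. Otherwise choose $\lambda=N\beta$, and they sum to at most $\varepsilon^3/\beta+h\sqrt{V_i}$. In both cases

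$$G_i-\beta V_i-h\sqrt{V_i}\le(\varepsilon^3+W)/\beta.$$

The right-hand side does not depend on $i$, and its expectation is at most $2\varepsilon^3/\beta=2\varepsilon\sqrt{kT}$. This proves (6).

### 5.3 Computing the Probabilities in HB-FPL

The sum $\sum_iq_{i,t}$ decreases continuously from infinity to zero as a function of $z_t$. The root exceeds $\max_i(X_{i,t-1}+h\sqrt{V_{i,t-1}})$ by an amount between $\sqrt{\tau_{t-1}}$ and $\sqrt{nk\tau_{t-1}}$. It can be located by bisection, at $O(nk)$ operations per iteration.

To couple the perturbations, draw one uniform number $\omega\in[0,1)$. Let $\omega_i$ be the fractional part of $\omega-\sum_{j<i}q_{j,t}$, and define $\mu_{i,t}$ by $\tau_{t-1}g(\mu_{i,t},V_{i,t-1})=\omega_i$. Each $\omega_i$ is uniform, so the marginals are those of Table 2.

Furthermore, $X_{i,t-1}+\mu_{i,t}>z_t$ if and only if $\omega_i<q_{i,t}$. This happens for exactly one lever, which is then the perturbed leader. Hence lever $i$ leads with probability $q_{i,t}$. An implementation may equally well sample from $\boldsymbol q_t$ directly.

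## 6 Proof for the Lower Bound

We now prove Theorem 3. Fix a gambler and set

$$\eta=\sqrt{k/T},\qquad\Lambda=M^7,\qquad\rho=M^{-25},\qquad D=M^{26},\qquad\theta_t=1+\frac1M-\frac tT.$$

All constants implied by $O(\cdot)$ are absolute and do not depend on $C_1$. Since $\eta\le M^{-C_1/2}$, choosing $C_1$ large makes $\eta$ smaller than any fixed power of $1/M$ that we need.

For $u,\theta>0$ and $v\ge0$ define

$$K(u,v,\theta)=\min_{y>h\sqrt v}\big(uy+\theta f(y,v)\big),$$

and let $b(u,v,\theta)$ be the value of $f_{yy}/g$ at the minimizer. The next lemma is proved in Appendix A.

**Lemma 3.**

*(a) $K(1,0,\theta)=2\sqrt{n\theta}$ and $K(u,v,\theta)\le hu\sqrt v+2\sqrt{nu\theta}$.*

*(b) $K_{uu}=-1/(ub)$, $\;K_v/u-K_\theta=-b/2$, and $0<b\le2\sqrt{u/\theta}$.*

*(c) On $[\frac1{2M},2M]\times[0,2M]\times[\frac1M,2]$, all partial derivatives of $K$ of orders two and three are at most $M^{c_0}$ in absolute value, where $c_0$ is an absolute constant.*

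The adversary is given in Table 3. It keeps a target $u_i/k$ for the probability of each lever. A *visible* drift penalizes the gambler for leaving these targets. A few levers also have a *hidden* drift, and one of them will supply the regret. We denote by $\mathcal H_t$ the gambler's observations in the first $t$ turns.

**Table 3.** The adversary.

---

- Draw $\lambda_1,\dots,\lambda_k$ independently. With probability $1-\rho$ set $\lambda_i=0$. Otherwise draw $\lambda_i$ uniformly from the grid of multiples of $1/M$ in $[-\Lambda,\Lambda]$.
- Set $u_{i,0}=1$ and $v_{i,0}=B_{i,0}=0$.

On turn $t$:

1. Let $w_{i,t}=1/u_{i,t-1}$, $\;\sigma_{i,t}=\operatorname{sign}(u_{i,t-1}/k-p_{i,t})$, and $m_{i,t}=\mathbf E(\lambda_i\mid\mathcal H_{t-1})$.
2. Let $b_{i,t}=b(u_{i,t-1},v_{i,t-1},\theta_{t-1})$ if $u_{i,t-1}\in[1/M,M]$, and $b_{i,t}=0$ otherwise.
3. Draw independent gains $r_{i,t}\in\{-1,1\}$ with means $\eta(D\sigma_{i,t}+\lambda_iw_{i,t})$.
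4. After the pull, let $\zeta_{i,t}=\chi_{i,t}\big(r_{i,t}-\eta(D\sigma_{i,t}+m_{i,t}w_{i,t})\big)$ and update
$$u_{i,t}=u_{i,t-1}+\eta b_{i,t}\zeta_{i,t},\qquad v_{i,t}=v_{i,t-1}+\frac{w_{i,t}}T,\qquad B_{i,t}=B_{i,t-1}+\eta w_{i,t}\zeta_{i,t}.$$

---

By Lemma 3(b), $b_{i,t}\le2M$, so $u_{i,t}$ moves by at most $4M\eta\le1/(2M)$ per turn. It stops moving once it leaves $[1/M,M]$. Thus $u_{i,t}$, $w_{i,t}$, and $v_{i,T}$ all lie in $[1/(2M),2M]$. The means in Step 3 are at most $2\eta D\le1/2$ in absolute value, so the adversary is well defined.

By induction, $u_{i,t}$, $v_{i,t}$, and $B_{i,t}$ are functions of $\mathcal H_t$. Given $\mathcal H_{t-1}$, the lever $\ell_t$ is independent of the hidden parameters and of the current gains. Therefore

$$\mathbf E(\zeta_{i,t}\mid\mathcal H_{t-1})=0,\qquad(1-4\eta^2D^2)\,p_{i,t}\le\mathbf E(\zeta_{i,t}^2\mid\mathcal H_{t-1})\le p_{i,t}.\tag{7}$$

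In particular, $u_{i,t}$ and $B_{i,t}$ are martingales with respect to $(\mathcal H_t)$.

Write $u_i,v_i,B_i$ for the values at time $T$, and $\bar{\mathbf E}(Q_i)=\frac1k\sum_i\mathbf E(Q_i)$ for an expected average over the levers. Define

$$S_i=\frac DT\sum_t\sigma_{i,t},\qquad Y_i=B_i+h\sqrt{v_i},\qquad Z=\max_i(S_i+\lambda_iv_i),$$

$$\Delta=\frac1T\sum_{t,i}\mathbf E\,\big|u_{i,t-1}/k-p_{i,t}\big|.$$

Thus $\Delta$ measures how far the gambler strays from the targets. We have $p_{i,t}w_{i,t}\le1/k+2M|u_{i,t-1}/k-p_{i,t}|$, as well as $|m_{i,t}|\le\Lambda$ and $\mathbf E|m_{i,t}|\le\rho\Lambda$. Hence

$$\frac1T\sum_{t,i}\mathbf E\big(p_{i,t}w_{i,t}|m_{i,t}|\big)\le\rho\Lambda+2M\Lambda\Delta.\tag{8}$$

The proof has four steps.

1. The martingale property gives $\mathbf E(u_i\sigma_{i,t})=\mathbf E(u_{i,t-1}\sigma_{i,t})$. By the choice of $\sigma_{i,t}$ and by (8), the gambler's gain satisfies
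$$
\begin{aligned}
\frac{\mathbf E\big(\sum_tr_{\ell_t,t}\big)}{\sqrt{kT}}&=\frac1T\sum_{t,i}\mathbf E\big(p_{i,t}(D\sigma_{i,t}+m_{i,t}w_{i,t})\big)\\
&\le\bar{\mathbf E}(u_iS_i)-D\Delta+\rho\Lambda+2M\Lambda\Delta.
\end{aligned}
$$
2. The means of the gains of lever $i$ sum to $\sqrt{kT}(S_i+\lambda_iv_i)$. The deviations from these means are martingale differences in the full history of the game, each confined to an interval of length two. Hoeffding's lemma and the usual maximal inequality give
$$\frac{\mathbf E(\max_ir_{i,1:T})}{\sqrt{kT}}\ge\mathbf E(Z)-\sqrt{\frac{2\ln k}k}\ge\mathbf E(Z)-O(1/M).$$
3. In Section 6.1 we show that
$$\bar{\mathbf E}(u_iY_i)\ge2\sqrt n-O\big(\sqrt{n/M}\big)-2M^2\Delta.\tag{9}$$
4. In Section 6.2 we show that
$$\mathbf E(Z)\ge\bar{\mathbf E}\big(u_i(S_i+Y_i)\big)-O\big(1/M+M^{25}\Delta\big).\tag{10}$$

When these bounds are combined in (1), the terms $\bar{\mathbf E}(u_iS_i)$ cancel, and

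$$\frac{2\mathbf E(R_T)}{\sqrt{kT}}\ge2\sqrt n-O\big(\sqrt{n/M}\big)+\big(D-O(M^{25})\big)\Delta.$$

As $D=M^{26}$ and $M\ge C_1$, the last term is nonnegative when $C_1$ is large. This proves Theorem 3.

### 6.1 Bound on the Weighted Confidence Limits

Consider $\Psi_{i,t}=u_{i,t}B_{i,t}+K(u_{i,t},v_{i,t},\theta_t)$. Lemma 3(a) and $\mathbf E(\sqrt{u_i})\le1$ give

$$\Psi_{i,0}\ge2\sqrt n,\qquad\mathbf E(\Psi_{i,T})\le\mathbf E(u_iY_i)+2\sqrt{n/M}.\tag{11}$$

It remains to show that $\Psi_{i,t}$ barely decreases on average. Fix $i$ and $t$, and abbreviate

$$u=u_{i,t-1},\qquad w=1/u,\qquad b^*=b(u,v_{i,t-1},\theta_{t-1}),\qquad\pi=\mathbf E(\zeta_{i,t}^2\mid\mathcal H_{t-1}).$$

The three arguments of $K$ move by $x=\eta b_{i,t}\zeta_{i,t}$, $w/T$, and $-1/T$, and $|x|\le4M\eta\chi_{i,t}$. We expand first in $u$ and then in $(v,\theta)$. By Lemma 3(c), the increment of $K$ is

$$xK_u+\tfrac12x^2K_{uu}+\frac{wK_v-K_\theta}T,$$

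up to an error of at most

$$M^{c_0}\Big(|x|^3+\frac{3M}T\Big(|x|+\frac{3M}T\Big)\Big)=O(M^{c_0+3})\big(\eta^3\chi_{i,t}+T^{-2}\big).$$

Here we used $1/T\le\eta^2$. Since $\sum_{t,i}\chi_{i,t}=T$, these errors amount to $O(M^{c_0+3}\eta)=O(1/M)$ when summed over turns and averaged over levers.

By (7), the conditional mean of $xK_u$ is zero, and that of the increment of $u_{i,t}B_{i,t}$ is $\eta^2b_{i,t}w\pi$. Since $b_{i,t}\in\{0,b^*\}$, Lemma 3(b) gives $b_{i,t}^2K_{uu}=-b_{i,t}w$. Apart from the errors above, the conditional mean of the increment of $\Psi_{i,t}$ is thus

$$\frac{\eta^2b_{i,t}w\pi}2-\frac{b^*}{2T}=\frac{b_{i,t}w\,(k\pi-u)}{2T}-\frac{b^*-b_{i,t}}{2T}.\tag{12}$$

For the first term on the right, we have $0\le b_{i,t}w\le4M^2$ and, by (7),

$$k\pi-u\ge-k\,|u/k-p_{i,t}|-4\eta^2D^2kp_{i,t}.$$

Summed over turns and averaged, this term contributes at least $-2M^2(\Delta+4\eta^2D^2)\ge-2M^2\Delta-O(1/M)$.

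The second term vanishes unless $u\notin[1/M,M]$, and in that case $\sqrt u\le(1+u)/\sqrt M$. By Lemma 3(b) and $\mathbf E(u)=1$, it costs in total at most

$$\frac1T\sum_{t=1}^T\frac2{\sqrt{M\theta_{t-1}}}\le\frac4{\sqrt M}.$$

Together with (11), this proves (9).

### 6.2 Bounding the Gain of the Best Lever

We show that most levers have a posterior probability much larger than $1/k$ of satisfying $\lambda_iv_i\ge Y_i$. Given $\lambda_1,\dots,\lambda_k$, an observed history has probability

$$\prod_{t=1}^Tp_{\ell_t,t}\cdot\tfrac12\Big(1+r_{\ell_t,t}\,\eta\big(D\sigma_{\ell_t,t}+\lambda_{\ell_t}w_{\ell_t,t}\big)\Big).$$

The numbers $p$, $\sigma$, and $w$ are determined by that history, so the likelihood factorizes over the levers. Hence the $\lambda_i$ are independent given $\mathcal H_T$.

For $r=\pm1$ and $|x|\le1/2$ we have $|\ln(1+rx)-rx+x^2/2|\le|x|^3$. Also,

$$\chi_{i,t}(r_{i,t}-\eta D\sigma_{i,t})=\zeta_{i,t}+\eta\chi_{i,t}m_{i,t}w_{i,t},\qquad v_i=\eta^2\sum_tw_{i,t}^2\,\frac{u_{i,t-1}}k.$$

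Consequently, up to a term that does not depend on $\lambda$, the log-likelihood of $\lambda_i=\lambda\in[-\Lambda,\Lambda]$ differs from $\lambda B_i-\lambda^2v_i/2$ by at most

$$e_i=\Lambda\eta^2\sum_t\chi_{i,t}w_{i,t}^2|m_{i,t}|+\Lambda^2\Big|\eta^2\sum_tw_{i,t}^2\Big(\chi_{i,t}-\frac{u_{i,t-1}}k\Big)\Big|+(2\eta D)^3\sum_t\chi_{i,t}.$$

We bound the first sum by (8). In the second we split $\chi_{i,t}-u_{i,t-1}/k$ at $p_{i,t}$. The martingale part satisfies

$$\bar{\mathbf E}\Big(\Big(\eta^2\sum_tw_{i,t}^2(\chi_{i,t}-p_{i,t})\Big)^2\Big)\le\frac{16M^4\eta^4T}k=16M^4\eta^2,$$

and the other part has average absolute value at most $4M^2\Delta$. Altogether,

$$\bar{\mathbf E}(e_i)\le2M\Lambda(\rho\Lambda+2M\Lambda\Delta)+4M^2\Lambda^2(\eta+\Delta)+8D^3\eta=O\big(M^{-10}+M^{16}\Delta\big).\tag{13}$$

Call lever $i$ *regular* if $e_i\le1$ and $|Y_i|\le\Lambda/(2M)$. This property is determined by $\mathcal H_T$. For a regular lever $|Y_i/v_i|\le\Lambda$, so there is a least grid point $\lambda_i^*\ge Y_i/v_i$. Since $h^2\le M$ and $v_i\le2M$,

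$$\max_{\lambda\in\mathbb R}\Big(\lambda B_i-\frac{\lambda^2v_i}2\Big)-\Big(\lambda_i^*B_i-\frac{\lambda_i^{*2}v_i}2\Big)=\frac{(\lambda_i^*v_i-B_i)^2}{2v_i}\le\frac12\Big(h+\frac{\sqrt{v_i}}M\Big)^2\le\frac{h^2}2+2.$$

The likelihood of $\lambda_i^*$ is therefore at least $e^{-h^2/2-4}$ times that of any other grid point. Its prior probability is at least $\rho/(3M^8)$. By Bayes' rule and the assumption on $k$, its posterior probability is at least

$$\alpha=\frac{\rho}{3M^8}\,e^{-h^2/2-4}\ge\frac{M^{23}}{3e^4k}.$$

Put $U_i=S_i+Y_i$ for regular levers and $U_i=S_i-2M\Lambda$ for the others. Note that $|\lambda_iv_i|\le2M\Lambda$ always. Given $\mathcal H_T$, the events $\{S_i+\lambda_iv_i\ge U_i\}$ are thus independent, and each has probability at least $\alpha$.

Order the levers by decreasing $U_i$. The $j$th value can exceed $Z$ only if the first $j$ of these events all fail. So the expected number of levers with $U_i>Z$ is at most $\sum_{j\ge1}(1-\alpha)^j\le1/\alpha$. Moreover, $U_i-Z\le4M\Lambda$ for every $i$. With $\bar u=\frac1k\sum_iu_i$, we get

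$$\bar{\mathbf E}(u_iU_i)\le\mathbf E(\bar uZ)+\frac{8M^2\Lambda}{\alpha k}.$$

By (7), $\mathbf E\big((\bar u-1)^2\big)\le T(2M\eta)^2/k^2=4M^2/k$. Since $|Z|\le2D$ and $k\ge M^{56}$,

$$\bar{\mathbf E}(u_iU_i)\le\mathbf E(Z)+\frac{4MD}{\sqrt k}+\frac{8M^2\Lambda}{\alpha k}\le\mathbf E(Z)+O(1/M).\tag{14}$$

Finally we account for the irregular levers. For every $i$,

$$u_i(S_i+Y_i-U_i)\le\frac{20M^4Y_i^2}\Lambda+6M^2\Lambda\,e_i.\tag{15}$$

Indeed, the left-hand side is zero for a regular lever and at most $2M(|Y_i|+2M\Lambda)$ for any other. If $|Y_i|>\Lambda/(2M)$, this is at most $10M^3|Y_i|$, which the first term covers. If not, then $e_i>1$ and the second term covers it.

By (7), $\bar{\mathbf E}(B_i^2)\le4M^2$, so $\bar{\mathbf E}(Y_i^2)\le8M^2+4Mh^2\le12M^2$. Together with (13), this shows that the expected average of the right-hand side of (15) is $O(1/M+M^{25}\Delta)$. Adding (14) proves (10).

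## 7 Conclusion and Discussion

We have determined the minimax expected regret against an adaptive adversary up to its second term, and shown that an FPL algorithm attains it. The Airy constant enters through the largest zero of a Hermite polynomial, which serves as the width of the confidence interval.

The first term is $\sqrt k$ times the full-information bound $\sqrt{T\ln k/2}$. With full information, that expression is a valid bound for all $k$ and $T$. Our second term is positive, so for large $k$ and long horizons no bandit algorithm can guarantee $\sqrt{kT\ln k/2}$.

The expansion is asymptotic in $k$. We have not optimized the exponents in Theorem 3, which applies only to very large $k$. Our two bounds on $R^*(k,T)^2/(kT)$ differ by $O(\ln\ln k)$, and the third term is open. HB-FPL also uses the horizon and couples its perturbations according to the current state. We do not know whether independent perturbations of a fixed shape can attain the second term.

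## A Bounds on the Function $K$

*Proof (of Lemma 3).* Part (a) follows by minimizing over $y$, because $f(y,0)=n/y$ and $f(y,v)\le n/(y-h\sqrt v)$.

For part (b), the minimizer $y^*$ is the unique solution of $u=\theta g(y^*,v)$. Since $f$ is smooth and $f_{yy}>0$, the implicit function theorem shows that $y^*$ is smooth, with

$$y^*_u=-\frac1{\theta f_{yy}},\qquad y^*_v=-\frac{f_{yv}}{f_{yy}},\qquad y^*_\theta=-\frac{f_y}{\theta f_{yy}}.\tag{16}$$

Here and below, $f$ and its derivatives are evaluated at $(y^*,v)$. The first derivatives of $K$ are $K_u=y^*$, $K_v=\theta f_v$, and $K_\theta=f$. Using $u=\theta g$ and Equation 3, we find

$$K_{uu}=-\frac g{uf_{yy}}=-\frac1{ub},\qquad\frac{K_v}u-K_\theta=\frac{f_v-fg}g=-\frac b2.$$

Also,

$$0<b=\frac{2\sum_jd_j^{-3}}{\sum_jd_j^{-2}}\le\frac2{d_n}\le2\sqrt g=2\sqrt{u/\theta}.$$

For part (c), on the given box we have $g=u/\theta\in[1/(4M),2M^2]$. Since $d_n^{-2}\le g\le nd_n^{-2}$ and $n\le M$, it follows that $1/(2M)\le d_n\le2M$. Therefore

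$$|\partial_y^jf|\le j!\,M(2M)^{j+1},\qquad1/f_{yy}\le4M^3,\qquad\theta\le2,\qquad1/\theta\le M.\tag{17}$$

Consider the polynomials in $\theta$, $1/\theta$, $1/f_{yy}$, and $f,f_y,f_{yy},\dots$. Equation 3 reads $f_v=-ff_y-f_{yy}/2$, so it expresses every derivative in $v$ through derivatives in $y$. This class of polynomials therefore contains $K_v$, $K_\theta$, and the three derivatives (16) of $K_u$. By the chain rule it is closed under differentiation in $u$, $v$, and $\theta$.

None of these differentiation rules involves $n$. Hence each of the finitely many derivatives of $K$ of orders two and three is a fixed polynomial in the quantities bounded in (17). For $M\ge2$ it is thus at most $M^{c_0}$ in absolute value, with an absolute constant $c_0$. ∎
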